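\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Tight Bound for\\ Non-Stochastic CDF Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive adversary produces a sequence of numbers, and an algorithm
compares each of them with one of $n$ thresholds. Okoroafor, Gupta, Kleinberg
and Goh showed that $\Theta(\min\{n,1/\eps\}\log(n)/\eps^2)$ samples are
necessary and sufficient to recover the empirical CDF within $\eps$. We give
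short, self-contained proofs of both bounds.

For the upper bound we use a variant of binary search whose total weight
shrinks by a fixed factor in every round, whatever the answer. Markov's
inequality is the only tail bound in its analysis. For the lower bound we move
one atom of a random distribution and compute one KL divergence.
\end{abstract}

\section{Introduction}

A seller who posts a price learns a single bit about each buyer: whether the
buyer's value is above the price. The buyers may change over time, and may
react to earlier prices. \emph{How many such bits does it take to learn the
empirical CDF of the values within $\eps$?} For $n$ possible thresholds,
\citet{ogkg} proved that the answer is
\[
  \Theta\!\left(\min\Big\{n,\frac1\eps\Big\}\cdot\frac{\log n}{\eps^2}\right).
\]
Their Theorem~5.1 gives the upper bound $64\log(n)/\eps^3$, which complements
the $O(n\log(n)/\eps^2)$ bound of \citet{meister}. Their Theorem~6.1 gives the
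lower bound.

This paper reproves the result in full. Our upper bound uses a different
algorithm. Like theirs, it is explicit, does not need to know the horizon, and
works against an adaptive adversary who plays arbitrary monotone functions;
its constant is $36$. Our lower bound, like theirs, holds for i.i.d.\ samples.
Apart from the inequalities of Markov and Chebyshev, we assume only textbook
properties of KL divergence.

\subsection{Relation to noisy binary search}

A classical way to search with unreliable comparisons is to keep a weight on
each candidate, query the weighted median, and discount the side that the
answer speaks against \citep{horstein,burnashev}. Either answer discounts half
of the weight. The total therefore decays geometrically, and since no single
weight exceeds the total, every candidate must have been discounted often.
This style of counting is familiar from \citet{littlestone}. Our algorithm
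queries a random one of $k$ weighted quantiles and discounts only the
\emph{adjacent cell} on the appropriate side. For $k=1$ its queries follow the
classical rule, and the classical counting works for every $k$.

\subsection{Techniques}

\paragraph{Upper bound.}
\citet{ogkg} bracket each CDF value between its neighboring query points and
raise the weights of thresholds whose brackets are wide. One query does not
reveal the width of a bracket. They therefore pass through an approachability
game with simultaneous queries, estimate the widths by importance weighting,
and invoke the regret analysis of EXP3 and Freedman's inequality.

We keep their idea of querying a random quantile of multiplicative weights,
but our weights record the evidence gathered so far, which is observed
exactly. The answer ``$x\le q$'' proves that $x\le i$ for each $i$ in the cell
to the right of $q$. The answer ``$x>q$'' proves that $x>i$ for each $i$ in
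the cell to the left. The two cells have equal weight, so the counting above
shows, with certainty, that every threshold gathers a nearly full share of
evidence. Since the query is random, neither kind of evidence can much exceed
the share warranted by the data. An upper bound on each kind and a matching
lower bound on their total determine both.

\paragraph{Lower bound.}
As in \citet{ogkg}, we hide an atom of mass $\Theta(\eps)$ in each of $k$
blocks of length $m$, where $km\approx n$. They show that the posterior on the
atoms is a product distribution, and obtain $\log m$ and $\log k$ from the two
directions of KL divergence. They also use the Dvoretzky--Kiefer--Wolfowitz
inequality and the lower bound of \citet{meister}. We need none of these
steps. Move one random atom within its block. There are $k(m-1)=\Theta(n)$
possible moves, and an accurate estimate identifies the one that was made. Yet
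a query lands in the affected block with probability at most $1/k$, and even
then it gains only $O(\eps^2)$ information. Hence $T$ queries suffice only if
$T\eps^2/k=\Omega(\log n)$.

\subsection{Related work}

The model is due to \citet{meister}. For completeness we reproduce their
algorithm for small $n$ in Section~\ref{sec:small}. With stochastic data,
finding a single quantile is the noisy binary search problem of \citet{karp},
whose sharp constants were found by \citet{gretta}. \citet{castiglioni} study
multivariate CDFs under one-bit feedback, also with stochastic data.

Two further ingredients come from elsewhere. Measuring evidence about a mean
by a pair of nonnegative supermartingales is the betting method, which goes
back to \citet{ville}; see \citet{waudby}. Averaging a Fano-type inequality
over the neighbors of a random instance is a device from the bandit
literature. We borrow it from the lower bound of \citet{cheshire} for
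thresholding bandits, where each coordinate takes two values; see
\citet{gerchinovitz} for this form of Fano's method.

\section{Threshold Query Model}

We use the definitions in Section~2 of \citet{ogkg}, with one query per round.
In round $t$ the adversary, knowing the earlier rounds, fixes a nondecreasing
function $v_t:[n]\to[0,1]$. The algorithm then chooses $q_t\in[n]$, possibly
using fresh randomness, and observes only $y_t=v_t(q_t)$. A \emph{sample}
$x_t\in[n+1]$ is the special case $v_t(i)=\mathbf 1(x_t\le i)$.

Let $F_T=\frac1T\sum_{t\le T}v_t$. After $T\ge1$ rounds the algorithm outputs
$G_T:[n]\to[0,1]$, which we call \emph{accurate} if
$\|G_T-F_T\|_\infty\le\eps$. The algorithm has \emph{sample complexity} $T_0$
if, for every $T\ge T_0$ and every adversary, $G_T$ is accurate with
probability at least $\frac34$. Throughout, $n\ge2$ and $0<\eps<\frac12$. (For
$\eps\ge\frac12$ the constant function $\frac12$ is accurate.)

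\section{Multiplicative Weights Algorithm for CDF Estimation}

Cut $(0,1]$ into $k+1$ equal \emph{cells}
$C_j=\big(\frac{j}{k+1},\frac{j+1}{k+1}\big]$, for $j=0,\dots,k$. For each
threshold $i$ the algorithm keeps two numbers: $A(i)$ is the evidence that
samples are at most $i$, and $B(i)$ is the evidence that they exceed $i$.
Define weights
\[
  w_t(i)=\frac1{A_t(i)B_t(i)},\qquad W_t=\sum_{i=1}^n w_t(i).
\]

\begin{algorithm}[H]
\caption{Binary search at a random quantile}\label{alg}
$A_0(i)=B_0(i)=1$ for all $i\in[n]$\;
\For{$t=1,2,\dots,T$}{
  Partition $(0,1]$, from left to right, into intervals $I_1,\dots,I_n$ with
  $|I_i|=w_{t-1}(i)/W_{t-1}$\;
  Let $f_j(i)=|I_i\cap C_j|/|I_i|$ denote the fraction of $I_i$ in cell $j$\;
  Draw $j$ uniformly from $[k]$, query the $q$ with $\frac j{k+1}\in I_q$, and
  receive $y=v_t(q)$\;
  $A_t(i)=A_{t-1}(i)\,\big(1+y\,f_j(i)/k\big)$ for all $i$\;
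  $B_t(i)=B_{t-1}(i)\,\big(1+(1-y)\,f_{j-1}(i)/k\big)$ for all $i$\;
}
Output $G_T(i)=\frac12+\frac{k^2}{2T}\ln\frac{A_T(i)}{B_T(i)}$, clipped to
$[0,1]$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
With $k=\lfloor2/\eps\rfloor$, Algorithm~\ref{alg} has sample complexity
$36\ln(n)/\eps^3$.
\end{theorem}

\begin{proof}
\emph{Step 1: the product $AB$ is always large.}
Consider round $t$, with any $j$ and $y$, and put
$c(i)=yf_j(i)+(1-y)f_{j-1}(i)\in[0,1]$. The product $A(i)B(i)$ is multiplied
by at least $1+c(i)/k$, so
\[
  \frac{w_t(i)}{w_{t-1}(i)}\le1-\frac{c(i)}{k+c(i)}\le1-\frac{c(i)}{k+1}.
\]
Moreover $\sum_i|I_i|\,c(i)=y|C_j|+(1-y)|C_{j-1}|=\frac1{k+1}$. Averaging the
display with weights $|I_i|$ gives $W_t/W_{t-1}\le1-(k+1)^{-2}$. Thus
$w_T(i)\le W_T\le ne^{-T/(k+1)^2}$, that is,
\begin{equation}\label{eq:product}
  \ln\big(A_T(i)B_T(i)\big)\ge\frac{T}{(k+1)^2}-\ln n
  \qquad\text{for all }i.
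\end{equation}

\emph{Step 2: neither factor is too large.}
If $f_j(i)>0$, then $I_i$ contains a point to the right of $\frac j{k+1}$, so
$i\ge q$ and $y\le v_t(i)$. Likewise, if $f_{j-1}(i)>0$, then $i\le q$ and
$1-y\le1-v_t(i)$. Condition on $v_t$ and the earlier rounds, and let $\E_t$
denote the average over $j$. Since $\sum_{j=0}^k f_j(i)=1$,
\[
  \E_t\frac{A_t(i)}{A_{t-1}(i)}
  \le1+\frac1k\sum_{j=1}^k\frac{v_t(i)f_j(i)}k\le e^{v_t(i)/k^2},
  \qquad\text{and likewise}\qquad
  \E_t\frac{B_t(i)}{B_{t-1}(i)}\le e^{(1-v_t(i))/k^2}.
\]
By induction on $T$, each of the $2n$ positive random variables
$A_T(i)e^{-TF_T(i)/k^2}$ and $B_T(i)e^{-T(1-F_T(i))/k^2}$ has mean at most
$1$. By Markov's inequality their sum is at most $8n$ with probability at
least $\frac34$. In that case, for all $i$,
\begin{equation}\label{eq:factors}
  \ln A_T(i)\le\frac{TF_T(i)}{k^2}+\ln(8n),\qquad
  \ln B_T(i)\le\frac{T(1-F_T(i))}{k^2}+\ln(8n).
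\end{equation}

\emph{Step 3: combining the bounds.}
Clipping cannot increase the error, so we ignore it. Write
$\ln(A/B)=2\ln A-\ln(AB)$ and apply \eqref{eq:product} and \eqref{eq:factors}:
\[
  G_T(i)-F_T(i)
  \le\frac12\Big(1-\frac{k^2}{(k+1)^2}\Big)+\frac{k^2}T\ln\big(8n^{3/2}\big)
  \le\frac1{k+1}+\frac{9k^2\ln n}{2T},
\]
where we used $8\le n^3$. When $T\ge36\ln(n)/\eps^3$, both terms on the right
are at most $\eps/2$. Exchanging $A$ and $B$ replaces $G_T,F_T$ by
$1-G_T,1-F_T$, and so gives the same bound on $F_T(i)-G_T(i)$.
\end{proof}

\subsection{Small domains}\label{sec:small}

When $n<1/\eps$, uniformly random queries are enough.

\begin{lemma}[\citealp{meister}]\label{lem:small}
There is an algorithm with sample complexity $16n\ln(n)/\eps^2$.
\end{lemma}

\begin{proof}
Draw each $q_t$ uniformly and output
$G_T(i)=\frac nT\sum_t y_t\mathbf 1(q_t=i)$, clipped to $[0,1]$. Fix $i$. The
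variable $X_t=y_t\mathbf 1(q_t=i)-v_t(i)/n$ satisfies $|X_t|\le1$,
$\E_tX_t=0$ and $\E_tX_t^2\le1/n$. As $e^x\le1+x+x^2$ for $|x|\le1$, we get
$\E_te^{\pm\eps X_t/2}\le e^{\eps^2/(4n)}$. By Markov's inequality,
$|\sum_tX_t|>\eps T/n$ has probability at most
$2e^{-\eps^2T/(4n)}\le2n^{-4}\le\frac1{4n}$. Now sum over $i$.
\end{proof}

\section{Lower Bound}

The next theorem matches the better of Theorem~\ref{thm:upper} and
Lemma~\ref{lem:small}. It applies even to algorithms designed for a single
horizon $T$.

\begin{theorem}\label{thm:lower}
Suppose that $G_T$ is accurate with probability at least $\frac34$ whenever
$x_1,\dots,x_T$ are i.i.d.\ samples from a distribution on $[n+1]$. Then
\[
  T\ge2^{-22}\min\{n,1/\eps\}\,\frac{\ln n}{\eps^2}.
\]
\end{theorem}

Fix such an algorithm and let $R$ be its random seed. We start with two crude
counting bounds.

\begin{lemma}\label{lem:count}
$T\ge\frac12\ln n$ and $\eps T\ge\frac12$.
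\end{lemma}

\begin{proof}
Given $R$, there are at most $2^T$ possible outputs, and each is accurate for
at most one of the $n+1$ constant sequences. Hence
$2^T\ge\frac34(n+1)\ge\sqrt n$, which gives the first bound.

Suppose $\eps T<\frac12$, and let the samples be uniform on $\{1,2,3\}$. Given
$R$ and $x_1,\dots,x_{T-1}$, there are at most two possible outputs. The three
values of $x_T$ give empirical CDFs at mutual distance $1/T>2\eps$. So the
algorithm succeeds with probability at most $\frac23$, a contradiction.
\end{proof}

The first bound proves the theorem when $\eps>\frac1{64}$. From now on let
$\eps\le\frac1{64}$ and put $\delta=32\eps$.

\subsection{Family of distributions}

For $S\subseteq\{2,\dots,n\}$ with $\delta|S|\le\frac12$, let $D_S$ put mass
$\frac14$ on $1$, mass $\delta$ on each point of $S$, and the remaining mass
on $n+1$. Its CDF satisfies
\[
  \Phi_S(q)=\tfrac14+\delta\,\big|S\cap[q]\big|\in\big[\tfrac14,\tfrac34\big]
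  \qquad\text{for }q\in[n].
\]

We define a random pair $(S,S')$ of such sets. For $n\ge3$ let
\[
  k=\Big\lfloor\min\Big\{\frac{n-1}2,\frac1{2\delta}\Big\}\Big\rfloor\ge1,
  \qquad m=\Big\lfloor\frac{n-1}k\Big\rfloor\ge2,\qquad N=k(m-1),
\]
and fix $k$ disjoint blocks of $m$ consecutive integers in $\{2,\dots,n\}$.
Form $S$ by choosing an independent uniform point from each block. Form $S'$
from $S$ by choosing a uniform block and moving its point to a uniformly
chosen different position in that block. For $n=2$ simply take $S=\{2\}$,
$S'=\emptyset$ and $k=N=1$. The construction has three properties.
\begin{enumerate}
\item $k\ge\frac1{128}\min\{n,1/\eps\}$ and $3N\ge n$.
\item $S\setminus S'$ is a single point $z$. Given $S'$, this point is uniform
  on a set of size $N$.
\item $\|\Phi_S-\Phi_{S'}\|_\infty\le\delta$. Given $S$, each fixed $q$
  satisfies $\Phi_S(q)\ne\Phi_{S'}(q)$ with probability at most $1/k$.
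\end{enumerate}
For $n=2$ these are immediate. For $n\ge3$, the first follows from
$\lfloor x\rfloor\ge x/2$ for $x\ge1$ and from $n\le k(m+1)\le3k(m-1)$. The
second holds because $(S,S')$ and $(S',S)$ have the same law. The third holds
because the two CDFs agree outside the chosen block.

\subsection{Review of KL divergence}

Write $\kl(p,p')=p\ln\frac p{p'}+(1-p)\ln\frac{1-p}{1-p'}$. The inequality
$\ln x\le x-1$ gives
\begin{equation}\label{eq:quad}
  \kl(p,p')\le\frac{(p-p')^2}{p'(1-p')}.
\end{equation}
We use two standard facts \citep[Chapter~2]{cover}. The \emph{chain rule} says
that for laws $P,Q$ of a finite sequence, $\KL PQ$ is the sum over coordinates
of the $P$-expected divergence between the two conditional laws of that
coordinate given its predecessors. \emph{Data processing} says that
$\KL PQ\ge\kl(P(E),Q(E))$ for every event $E$. Since binary entropy is at most
$\ln2$, it follows that
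\begin{equation}\label{eq:fano}
  \KL PQ\ge P(E)\ln\frac1{Q(E)}-\ln2.
\end{equation}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $(S,S')$ and run the algorithm on i.i.d.\ samples. Let $P$ be the law of
$(S,S',R,y_1,\dots,y_T)$ when the samples come from $D_S$, and let $Q$ be its
law when they come from $D_{S'}$.

\emph{Step 1: the answers barely distinguish $P$ from $Q$.}
The triple $(S,S',R)$ has the same law in both experiments. Given this triple
and the earlier answers, $q_t$ is determined, and $y_t$ is a bit with mean
$\Phi_S(q_t)$ under $P$ and $\Phi_{S'}(q_t)$ under $Q$. Under $P$, the query
$q_t$ is independent of $S'$ given $S$. By Property~3, the two means therefore
differ with probability at most $1/k$, and by at most $\delta$. The chain rule
and \eqref{eq:quad} give
\begin{equation}\label{eq:klupper}
  \KL PQ=\sum_{t=1}^T\E_P\,\kl\big(\Phi_S(q_t),\Phi_{S'}(q_t)\big)
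  \le\frac{16\,\delta^2T}{3k}.
\end{equation}

\emph{Step 2: the output does distinguish them.}
Define the set of jumps of the output, and an event, by
\[
  J=\{i\in\{2,\dots,n\}:G_T(i)-G_T(i-1)>2\eps\},\qquad
  E=\big\{J\setminus S'=\{z\}\big\}.
\]
If $G_T$ is accurate, then $G_T(i)-G_T(i-1)$ is within $2\eps$ of the fraction
of samples equal to $i$. In that case every point of $J$ was sampled, and $J$
contains each point of $\{2,\dots,n\}$ that was sampled more than $4\eps T$
times.

In the first experiment, $E$ therefore occurs if $G_T$ is accurate and $z$ is
sampled more than $4\eps T$ times. The number of samples equal to $z$ is
binomial with mean $32\eps T$. By Chebyshev's inequality and
Lemma~\ref{lem:count}, it is at most $4\eps T$ with probability at most
$32\eps T/(28\eps T)^2\le\frac{64}{784}<\frac1{12}$. Hence
$P(E)\ge\frac34-\frac1{12}=\frac23$.

In the second experiment, an accurate output has $J\subseteq S'$, so
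$J\setminus S'$ is a singleton with probability at most $\frac14$. Given $S'$,
the point $z$ is independent of $J$ and, by Property~2, uniform on $N$ values.
Hence $Q(E)\le\frac1{4N}$.

Now \eqref{eq:fano} and \eqref{eq:klupper}, together with
$\ln2\le\frac12\ln(4N)$ and Property~1, yield
\[
  \frac{16\,\delta^2T}{3k}\ge\frac23\ln(4N)-\ln2\ge\frac16\ln(4N)
  \ge\frac16\ln n.
\]
So $T\ge k\ln(n)/(32\delta^2)=2^{-15}k\ln(n)/\eps^2$, and the bound on $k$ in
Property~1 finishes the proof.
\end{proof}

\section{Discussion and Open Problems}

Algorithm~\ref{alg} uses $O(n)$ arithmetic operations per round. Randomness
enters its analysis only through \eqref{eq:factors}. Replacing $8n$ there by
$2n/\beta$ shows that the same algorithm fails with probability at most
$\beta$ after $O(\log(n/\beta)/\eps^3)$ rounds.

Our proof never uses simultaneous queries, and we have not revisited the side
results of \citet{ogkg} on deterministic algorithms in that model. They ask
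for the optimal sample complexity at every query budget, and for multivariate
versions of the problem. It would be interesting to know whether counting
evidence helps with either question.

\end{document}
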